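# Updating the scale can reduce the asymptotic breakdown-point of MM-estimates for regression to zero

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An MM-estimate is an acceptable initial estimate for the MM procedure, and any fixed number of repetitions of the procedure keeps its breakdown-point. We ask what happens when it is repeated indefinitely. We consider bisquare functions, errors with a continuous, symmetric, strictly unimodal density, and carriers with a nonsingular second moment matrix. If there are at least two coefficients and the M-stage is computed by reweighted least squares, the asymptotic breakdown-point is 0. An arbitrarily small fraction of outliers with unrestricted carriers can lead the iterates into any prescribed open set and keep them there, while the S-estimate from which they start remains consistent. This holds for any fixed number of reweighting steps between scale updates, including iteration to convergence, and also when the scale is the median absolute residual. It extends to models with an intercept and at least two slopes when the carriers are symmetric and unimodal. In contrast, with the bisquare scale, the breakdown bound of the MM-estimate survives indefinite repetition in three cases: when absolute minima are used, when there is one coefficient, and in the finite-sample sense.

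*Key words and phrases:* MM-estimates, breakdown-point, reweighted least squares, simultaneous scale.

*AMS subject classification:* Primary 62F35. Secondary 62J05.

## 1. Introduction

Let $z_i=(y_i,x_i)$, $1\le i\le n$, be independent observations from the model

$$y=\theta_0'x+u,\qquad x\in\mathbb R^p, \tag{1.1}$$

where the error $u$ is independent of the carrier $x$. Write $H_0$ for the law of $z=(y,x)$ and $r(\theta)=y-\theta'x$ for the residual.

Yohai (1985) obtained high efficiency together with breakdown-point 0.5 in three stages. One takes a high breakdown-point estimate $T_0$ and computes an M-scale of its residuals. Holding that scale fixed, one then finds a root $T_1$ of a redescending M-equation at which the loss is no larger than at $T_0$. In practice $T_1$ is found by iterated weighted least squares (IWLS).

The output $T_1$ has the properties required of the input $T_0$, and it is more efficient. It is therefore natural to recompute the scale at $T_1$, obtain $T_2$, and continue. By Theorem 2.1 of Yohai (1985), each $T_j$ inherits the breakdown bound. A familiar variant updates the scale after every IWLS step, as is done for M-estimates in the routine `rlm` of Venables and Ripley (2002). *Does the fully iterated estimate inherit the breakdown-point of its starting value?*

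Earlier results concern a bounded number of stages, or uncontaminated data. Berrendero, Mendes and Tyler (2007) bound the maximum bias of $T_1$, defined by an absolute minimum. Koller and Stahel (2011) use one further scale and M-stage. Rousseeuw and Croux (1994) show that the bias of $k$-step M-estimates can grow with $k$ while the breakdown-point stays fixed; see also Jurečková (2012). Johansen and Nielsen (2013) show that the iterated Huber-skip estimate stays near $\theta_0$ at the model. Maronna and Yohai (1991) study the breakdown-point of simultaneous estimates of regression and scale defined by equations. It is well known that redescending equations can have remote roots. Our question is whether an iteration with a good start can reach them.

Under the assumptions stated in Sections 2 to 5, the answer is as follows.

(a) If $p\ge2$ and IWLS is used, the asymptotic breakdown-point is 0, even when the iteration starts at $\theta_0$ itself.

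(b) If each stage uses an absolute minimum, Yohai's bound holds uniformly in the number of stages. The same is true of IWLS when $p=1$.

(c) The finite-sample breakdown-point of Donoho and Huber (1983) obeys Yohai's bound in all these cases.

Thus one standard procedure has finite-sample breakdown-point tending to 0.5 and asymptotic breakdown-point 0.

The reason for (a) is that each stage improves the loss only at the current scale, and this notion of improvement is not transitive. That intransitive improvements can lead anywhere is an idea known from voting theory (McKelvey, 1976). It is related to the link between accessibility and non-integrability in Carathéodory (1909). We use neither result. The work here is to produce the effect with a small contamination and to make a deterministic algorithm follow it.

Section 2 defines the iterations. Sections 3, 4 and 5 state (a), (b) and (c). The proofs are in the Appendix, Section 6.

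## 2. Iterated MM-estimates

It is convenient to maximize $K_i=1-\rho_i$ instead of minimizing $\rho_i$. We use one of the following assumptions.

**(A)** $K_i(v)=(1-v^2/k_i^2)_+^3$ for $i=0,1$, where $0<k_0<k_1$.

**(A\*)** The same as (A), except that $K_0$ is the indicator of $[-k_0,k_0]$.

Yohai's choice is (A) with $k_0=1.56$ and $k_1=4.68$.

All measures below are finite measures on $\mathbb R^{p+1}$ with $\int|x|^2d\mu<\infty$. Put

$$J_i(\theta,s;\mu)=\int K_i(r(\theta)/s)\,d\mu,\qquad s(\theta;\mu)=\inf\{s>0:J_0(\theta,s;\mu)\ge\tfrac12\}. \tag{2.1}$$

We omit $\mu$ when it is clear. An *S-estimate* is a minimizer of $s(\theta)$ (Rousseeuw and Yohai, 1984). Under (A\*), $k_0s(\theta)$ is the median absolute residual, and the S-estimate is the least median of squares estimate.

Let $w(v)=-K_1'(v)/v=6k_1^{-2}(1-v^2/k_1^2)_+^2$, and define

$$g(\theta,s)=s^{-2}\int w(r(\theta)/s)\,r(\theta)\,x\,d\mu,\qquad M(\theta,s)=s^{-2}\int w(r(\theta)/s)\,xx'\,d\mu. \tag{2.2}$$

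Then $g=\nabla_\theta J_1$, and the IWLS step at scale $s$ is

$$\Phi_s(\theta)=\theta+M(\theta,s)^{-1}g(\theta,s). \tag{2.3}$$

Since $K_1(\sqrt v)$ is convex, $J_1(\theta+h,s)\ge J_1(\theta,s)+g'h-h'Mh/2$. With $d=\Phi_s(\theta)-\theta$ this gives the standard inequality

$$J_1(\theta+vd,s)\ge J_1(\theta,s)+(v-v^2/2)\,d'Md,\qquad 0\le v\le1. \tag{2.4}$$

Given a distribution $H$ and a point $T_0$, put $s_j=s(T_j;H)$ and define $T_{j+1}$ by one of the following rules.

- **Rule MM.** $T_{j+1}$ is any point with $g(T_{j+1},s_j)=0$ and $J_1(T_{j+1},s_j)\ge J_1(T_j,s_j)$. This is Yohai's definition.
- **Rule $R_{\rm abs}$.** $T_{j+1}$ is an absolute maximizer of $J_1(\cdot,s_j)$.
- **Rule $R_m$**, $1\le m<\infty$. $T_{j+1}=\Phi_{s_j}^m(T_j)$, the result of $m$ IWLS steps.
- **Rule $R_\infty$.** $T_{j+1}$ is any limit point of $\Phi_{s_j}^i(T_j)$ as $i\to\infty$.

If $s_j=0$ we put $T_{j+1}=T_j$. When $H$ is an empirical distribution $H_n$ we write $T_{j,n}$.

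**Remark 2.1.** By (2.4), $g\to0$ along the IWLS sequence. Hence $R_\infty$, like $R_{\rm abs}$, is a special case of rule MM. Yohai's algorithm includes a step-halving test. If the constant in that test is below $1/2$, (2.4) shows that the full step is always accepted, so $R_\infty$ is the repetition of his algorithm.

## 3. Asymptotic breakdown

Given an initial functional $T_0$, the asymptotic breakdown-point of the iterated estimate is the infimum of those $\varepsilon$ for which $\limsup_j|T_j|$ is unbounded over the distributions $H=(1-\varepsilon)H_0+\varepsilon Q$. We need two assumptions on the model.

**(B)** The error has an even continuous density $f_0$, strictly decreasing on $[0,\infty)$.

**(C)** $E|x|^2<\infty$ and $E\,xx'$ is nonsingular.

**Theorem 3.1.** *Assume (A) or (A\*), (B), (C) and $p\ge2$. Let $1\le m\le\infty$, $0<\varepsilon<1/2$, $t\in\mathbb R^p$ and $\eta>0$. There are a compactly supported distribution $Q$ on $\mathbb R^{p+1}$ and an integer $N$ such that, for i.i.d. observations from $H=(1-\varepsilon)H_0+\varepsilon Q$, the following hold with probability one.*

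*(i) The S-estimates converge to $\theta_0$.*

*(ii) Whenever $T_{0,n}\to\theta_0$, the iterates of rule $R_m$ satisfy*

$$\sup_{j\ge N}|T_{j,n}-t|<\eta\quad\text{for all large }n.$$

*Moreover, the S-functional at $H$ equals $\theta_0$, and the iterates computed at $H$ from $T_0=\theta_0$ obey the same bound. Hence rule $R_m$, started from the S-estimate or from $\theta_0$, has asymptotic breakdown-point 0.*

As in Yohai (1985), the carriers of the outliers are unrestricted here. If the model has an intercept, one may require the outliers to have first coordinate 1 as well. For this case we assume:

**(D)** $x=(1,\tilde x')'$, the law of $\tilde x$ is symmetric about some point, and every linear function of $\tilde x$ has a unimodal law.

**Theorem 3.2.** *Assume (A) or (A\*), (B), (C), (D) and $p\ge3$. Then Theorem 3.1 holds with $Q$ carried by $\{x_1=1\}$, provided that $t\in\mathbb R^{p-1}$ and the bound in (ii) refers to the slopes.*

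**Remark 3.1.** Apply Theorem 3.1 with two distant targets. It follows that $T_{j_n,n}$, started from the S-estimate, is not qualitatively robust in the sense of Hampel (1971) for any $j_n\to\infty$, however slowly $j_n$ grows.

**Remark 3.2.** These are worst-case results. The outliers are carefully placed, some have very high leverage, and we give no bound on $N$ or on the required $n$. Theorem 3.2 leaves open the case of an intercept and one slope.

## 4. Iterations that keep the breakdown-point

For a distribution $P$, let

$$c(P)=\sup_{e\ne0}P(e'x=0),\qquad \varepsilon(P)=\frac{1-2c(P)}{2-2c(P)}.$$

We assume $c(P)<1/2$ throughout Sections 4 and 5. The number $\varepsilon(P)$ is Yohai's bound, and it equals 0.5 when $c(P)=0$.

We say that a rule *resists* $\varepsilon$ at $P$ if, for each $R$, its iterates are bounded uniformly over $j$, over $|T_0|\le R$ and over $H=(1-\varepsilon)P+\varepsilon Q$. The iterated estimate then has bounded bias whenever the initial estimate does.

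**Theorem 4.1.** *Assume (A). For every $p$, rule $R_{\rm abs}$ resists every $\varepsilon<\varepsilon(P)$ at $P$.*

**Theorem 4.2.** *Assume (A), (B), (C) and $p=1$. For $1\le m\le\infty$, rule $R_m$ resists every $\varepsilon<\varepsilon(H_0)$ at $H_0$.*

**Remark 4.1.** Theorem 3.1 therefore needs both local computation and $p\ge2$. Under (A) it also needs $k_0<k_1$. Indeed, if $k_0=k_1$ then $s_{j+1}\le s_j$, as in the algorithm of Salibian-Barrera and Yohai (2006), and the proof of Lemma 4.1 bounds the iterates.

There is also a simple safeguard under (A): use $s_j=\min(s(T_j),s_{j-1})$. Then $J_1(T_j,s_j)\ge1/2$ by induction, as long as the scale is positive, and Lemma 4.1 again gives a bound.

## 5. Finite-sample breakdown-point

**Theorem 5.1.** *Assume (A). Let $P$ be the empirical distribution of $n$ points, let $l/(n+l)<\varepsilon(P)$, and let $R>0$. Under any of the rules of Section 2, the iterates are bounded uniformly over $j$, over $|T_0|\le R$ and over all samples obtained by adding $l$ points.*

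**Remark 5.1.** For carriers in general position, $c(P)=(p-1)/n$. With an S-estimate as the start, the finite-sample breakdown-point of the fully iterated estimate therefore tends to 0.5. By Theorem 3.1, for $R_m$ and $p\ge2$, the bound in Theorem 5.1 cannot be uniform in $n$ at any positive fraction of contamination.

## 6. Appendix

### Preliminaries for Theorem 3.1

By equivariance take $\theta_0=0$. Moving $t$ slightly, we may assume $t\ne0$. Let $\Theta=\{|\theta|<|t|+2\}$.

We start from $(1-\varepsilon)H_0$ and add compactly supported measures, of total mass at most $\varepsilon$. We call the resulting measures *partial contaminations*. Every addition except the last will have mass as small as we please.

Choose $\Sigma=[\underline s,\bar s]\subset(0,\infty)$ such that, on the closure of $\Theta$,

$$(1-\varepsilon)J_0(\theta,\underline s;H_0)+\varepsilon<\tfrac12<(1-\varepsilon)J_0(\theta,\bar s;H_0).$$

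Then $s(\theta;\mu)$ is interior to $\Sigma$ for every $\theta\in\Theta$ and every partial contamination. Call $z$ *inactive* at $\theta$ if $|r(\theta)|>k_1\bar s$. Mass at inactive points affects neither $s(\theta)$ nor the values of $J_i,g,M$ at $(\theta,s)$ for $s\in\Sigma$.

We use four elementary facts.

**(F1)** Since $f_0>0$, the matrix $M$ is positive definite and $J_0(\theta,\cdot\,;\mu)$ is strictly increasing for every partial contamination $\mu$. Consequently $s(\theta_n;\mu_n)\to s(\theta;\mu)$ if $\theta_n\to\theta$ and $\mu_n\to\mu$ weakly. By (C), $g$ is $C^1$ and $M$ is continuous in $(\theta,s)$.

**(F2)** Each $K_i$ is a mixture of indicators of intervals $[-v,v]$. Thus $EK_i((u-b)/s)$ is a mixture of the functions $\int_{b-vs}^{b+vs}f_0$. By (B) it is $C^1$ and even in $b$. Its derivative in $s$ is positive, and its derivative in $b$ is negative for $b>0$.

Let $\sigma_0=s(0;(1-\varepsilon)H_0)$. Fix a compact interval $\Sigma_0\subset\Sigma$ with $\sigma_0$ in its interior and $k_0\max\Sigma_0<k_1\sigma_0$. Say that $\mu$ has *property (S)* if $s(0;\mu)$ is interior to $\Sigma_0$ and

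$$\inf_{s\in\Sigma_0,\ |\theta|\ge\delta}\,[J_0(0,s;\mu)-J_0(\theta,s;\mu)]>0\quad\text{for every }\delta>0.$$

By (F2) and (C), $J_0(\cdot,s;H_0)$ decreases strictly along rays. So $(1-\varepsilon)H_0$ has (S), by compactness.

**(F3)** Let $\mu$ have (S), and let $W$ be a neighborhood of 0. Suppose each point in the support of $\nu$ either has $y=0$ or contributes nothing to $J_0$ on $W\times\Sigma_0$. Then $\mu+\nu$ has (S), provided $\sup_{\theta,\,s\in\Sigma_0}J_0(\theta,s;\nu)$ is below a positive threshold depending only on $\mu$ and $W$. A small mass suffices for this. Indeed, the difference in (S) does not decrease on $W$, and off $W$ it decreases by at most this supremum.

Call a step from $\theta$ to $\theta+d$ *feasible at scale $s$* if

$$d'\big(g(\theta,s)-M(\theta,s)d\big)>0. \tag{6.1}$$

This is an open condition.

**(F4)** Let $\theta(v)$ be a $C^1$ curve and $\sigma(v)>0$ a continuous function on a compact interval, with $g(\theta(v),\sigma(v))'\dot\theta(v)>0$. Then every sufficiently fine subdivision consists of steps that are feasible at the scales $\sigma(v)$ of their starting points. This holds because $d'g$ is of first order in the step length and $d'Md$ is of second order.

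The proof has three parts. Lemma 3.1 constructs a chain of feasible steps from 0 to $t$. Lemmas 3.2 and 3.3 divide it into stages. The final argument makes IWLS take exactly these steps.

**Lemma 3.1.** *There are a partial contamination $\mu$ with property (S) and distinct points $0=a_0,a_1,\dots,a_N=t$ in $\Theta$ such that each step $a_j\to a_{j+1}$ is feasible at scale $s(a_j;\mu)$. Under $\mu$, $y$ has a conditional density given $x$.*

**Proof.** *Step 1: leaving the origin.* Add to $(1-\varepsilon)H_0$ a small measure with $x=-t$ and a smooth density in $y$, compactly supported in $(k_0\max\Sigma_0,\,k_1\sigma_0)$. The resulting measure $\mu_0$ has (S), and $s(0;\mu_0)=\sigma_0$.

On the segment $[0,t]$ the added residuals are positive. They contribute a nonpositive amount to $t'g(\theta,s(\theta))$, and a negative amount at 0. By (F2), the contribution of $H_0$ is zero at 0 and negative elsewhere on the segment. So $t'g(\theta,s(\theta))<0$ on the closed segment.

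The endpoints of feasible steps from 0 form a nonempty open ellipsoid with 0 on its boundary. Since $p\ge2$, we may choose in it a point $a$, close to 0 and not parallel to $t$. Put $L=|t-a|$ and $e_1=(t-a)/L$. Choose a unit vector $e_2\perp e_1$ with $e_2'a\ne0$. Define

$$\Lambda_i(\tau,s)=J_i(a+\tau e_1,s;\mu_0),\qquad \gamma=-\partial_\tau\Lambda_1,\qquad \sigma(\tau)=s(a+\tau e_1;\mu_0).$$

The functions $\Lambda_0$ and $\gamma$ are $C^1$, and $\partial_s\Lambda_0>0$. If $a$ and $\ell>0$ are small, then $a+\tau e_1\in\Theta$ and $\gamma(\tau,\sigma(\tau))>0$ for all $\tau\in I=[-2\ell,L+2\ell]$.

*Step 2: a thin slab.* A *profile* is a finite measure $\pi$ on pairs $(c,b)$, carried by finitely many values $b>0$, with a smooth compactly supported density in $c$ for each. Let $\nu_\lambda$ be its image under

$$(c,b)\mapsto(y,x)=(c+\lambda b\,e_2'a,\ \lambda b\,e_2).$$

At $\theta=a+\tau e_1+(v/\lambda)e_2$ this point has residual $c-bv$. Therefore

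$$J_i(\theta,s;\nu_\lambda)=q_i(v,s):=\int K_i((c-bv)/s)\,d\pi.$$

The $q_i$ are smooth, and they vanish for large $|v|$, uniformly in $s\in\Sigma$.

Consider $\mu_0+\delta\nu_\lambda$ with $\delta$ small, and let $\lambda\to\infty$. Uniformly for bounded $(\tau,v)$, the scale tends to the solution $s=\sigma_\delta(\tau,v)$ of

$$\Lambda_0(\tau,s)+\delta q_0(v,s)=\tfrac12. \tag{6.2}$$

Along any fixed $C^1$ curve in the $(\tau,v)$ plane we have, uniformly,

$$g(\theta,s(\theta))'\dot\theta\ \longrightarrow\ -\gamma(\tau,s)\,\dot\tau+\delta\,\partial_vq_1(v,s)\,\dot v,\qquad s=\sigma_\delta(\tau,v). \tag{6.3}$$

The limit vanishes along the solutions of

$$d\tau/dv=\delta F(v,\tau,\sigma_\delta(\tau,v)),\qquad F(v,\tau,s)=\partial_vq_1(v,s)/\gamma(\tau,s). \tag{6.4}$$

Start a solution at $\tau_0\in I'=[-\ell,L+\ell]$ on one side of the support of the $q_i$, and follow it to the other side. In the formulas below, coefficients are evaluated at $(\tau_0,\sigma(\tau_0))$. Put

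$$U(v)=q_0+(\partial_\tau\Lambda_0/\gamma)\,q_1,\qquad V(v)=\partial_sq_1-(\partial_s\gamma/\gamma)\,q_1.$$

By (6.4) and (6.2), uniformly in $v$ and $\tau_0$,

$$\tau-\tau_0=\delta q_1/\gamma+o(\delta),\qquad s-\sigma(\tau_0)=-\delta U/\partial_s\Lambda_0+o(\delta).$$

Insert these in the first-order Taylor expansion of $F$ and integrate (6.4). The constant term is a multiple of $\partial_vq_1$, and the term in $\tau-\tau_0$ is a multiple of $q_1\partial_vq_1$. Both integrate to zero. Since $\partial_sF=V'/\gamma$, the total change in $\tau$ is

$$\mp\frac{\delta^2}{\gamma\,\partial_s\Lambda_0}\int UV'\,dv+o(\delta^2). \tag{6.5}$$

The two signs correspond to the two directions of crossing.

*Step 3: the integral can be made nonzero.* Fix $\tau_0$ and let $s=\sigma(\tau_0)$. We have $U(v)=\int\phi(c-bv)\,d\pi$ and $V(v)=\int\chi(c-bv)\,d\pi$, where

$$\phi(v)=K_0(v/s)+(\partial_\tau\Lambda_0/\gamma)K_1(v/s),\qquad \chi(v)=\partial_s[K_1(v/s)]-(\partial_s\gamma/\gamma)K_1(v/s).$$

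These functions are even and compactly supported, and $\chi$ is $C^1$. They are also linearly independent. Indeed $\phi\ne0$ because $k_0<k_1$. As $v\uparrow k_1s$, $\phi$ vanishes to at least third order, while $\chi$ vanishes to exactly second order.

First take for $\pi$ two unit atoms, at $(c,1)$ and $(0,b)$. Write $\phi_b(v)=\phi(bv)$ and $\chi_b(v)=\chi(bv)$. The diagonal terms of $\int UV'$ vanish by parity, and the remaining terms give

$$\int UV'\,dv=\frac{d}{dc}\,(\phi*\chi_b-\phi_b*\chi)(c).$$

Suppose this vanished for all $c$ and all $b>0$. Compact support would give $\phi*\chi_b=\phi_b*\chi$. Taking Fourier transforms,

$$\hat\phi(\xi)\hat\chi(\xi/b)=\hat\phi(\xi/b)\hat\chi(\xi)\quad\text{for all }\xi,b>0,$$

which contradicts linear independence. So some pair $(c,b)$ gives a nonzero integral.

Now smooth the two atoms slightly in $c$. This changes $U$ little in $L^1$ and $V'$ little in the uniform norm. We obtain a profile whose integral is nonzero at $\tau_0$, and hence near $\tau_0$.

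*Step 4: repeated crossing.* Cover $I'$ by finitely many compact intervals, on each of which one profile has a nonzero integral. Replacing $c$ by $c+bv^*$ translates a profile in $v$. We can therefore find $0=v_0<v_1<\cdots$ and arrange that the $h$th profile is inactive for $v\notin(v_{h-1},v_h)$. Let $\pi$ be the sum of these profiles.

Fix $\delta$ small enough for (F3) with $W=\{|\theta|<|e_2'a|/2\}$, and small enough for the first term of (6.5) to dominate. There is then $\Delta>0$ with the following property. From each $\tau_0\in I'$, some solution of (6.4) crosses one of the intervals $[v_{h-1},v_h]$, in a suitable direction, and raises $\tau$ by at least $3\Delta$. We may also require that it stay within $\ell/2$ of $\tau_0$. Decrease $\Delta$ so that $\Delta<\ell$ and

$$\gamma(\tau,\sigma(\tau))>\Delta\,e_1'M(a+\tau e_1,\sigma(\tau);\mu_0)\,e_1\quad\text{on }I. \tag{6.6}$$

Parametrize a crossing with $|\dot v|=1$, and subtract a small positive constant from the right side of the equation for $\dot\tau$. The new crossing raises $\tau$ by at least $2\Delta$ and stays in $I$. Along it, the limit in (6.3) is strictly positive.

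Call a move $(\tau,v_h)\to(\tau-\Delta,v_{h'})$ a *return*. Start at $(0,0)$ and alternate returns with crossings, each return leading to the entrance of a suitable crossing. Each pair raises $\tau$ by at least $\Delta$. Once $\tau>L+\Delta$, return to $v=0$ and decrease $\tau$ to $L$. This finite itinerary leads from $a$ to $t$ and does not depend on $\lambda$.

Let $\mu=\mu_0+\delta\nu_\lambda$ with $\lambda$ large. The added points are inactive on $W$, so (S) holds. By (6.3) and (F4), the crossings and the last segment split into feasible steps.

At the start of a return, $\nu_\lambda$ is inactive, and the displacement in $\theta$ is $-\Delta e_1+O(1/\lambda)$. By (6.6), a return is therefore a single feasible step. Prefix the step $0\to a$ and delete any loops. ∎

For $m=\infty$, each stage must end at a local maximum that disappears when the scale is updated. The next lemma provides these maxima. The function $\hat K(\xi)=\int K_1(c)\cos(\xi c)\,dc$ is a constant multiple of $\xi^{-7/2}\mathcal J_{7/2}(k_1\xi)$, where $\mathcal J$ denotes the Bessel function. Its positive zeros form a nonempty countable set. Fix one of them, $\xi_0$.

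**Lemma 3.2.** *Let $s,s'>0$ satisfy $\hat K(\xi_0s/s')\ne0$, and let $\Gamma,\beta>0$. There is a smooth compactly supported $h\ge0$ such that $q(v,\sigma)=\int K_1((c-v)/\sigma)h(c)\,dc$ has the following properties.*

*(i) $\sup_v|\partial_vq(v,s')|<\beta$.*

*(ii) Each value in $[-\Gamma,\Gamma]$ is taken by $\partial_vq(\cdot,s)$ at a point where $\partial_v^2q(\cdot,s)<0$.*

**Proof.** Let $\xi=\xi_0/s'$, and let $\omega\ge0$ be smooth and compactly supported with $\omega(0)=1$. Put $h(c)=C\omega(c/T)(1\pm\cos\xi c)$, using the sign of $\hat K(\xi s)$. For fixed $C$ and $\sigma$, as $T\to\infty$, we have uniformly in $v$

$$\partial_vq=\mp C\sigma\xi\,\hat K(\xi\sigma)\,\omega(v/T)\sin\xi v+O(1/T),$$

$$\partial_v^2q=\mp C\sigma\xi^2\hat K(\xi\sigma)\,\omega(v/T)\cos\xi v+O(1/T).$$

Take $C$ large and then $T$ large. Property (ii) holds on $|\xi v|\le\pi/4$, and (i) holds because $\hat K(\xi s')=0$. ∎

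An *$m$-plan* for $\mu$ is a finite path of distinct points of $\Theta$, with marked points $0=a_0,\dots,a_N=t$, satisfying the following conditions.

- The steps between $a_j$ and $a_{j+1}$ are all feasible at scale $s(a_j;\mu)$.
- If $m<\infty$, there are exactly $m$ such steps.
- If $m=\infty$ and $1\le j<N$, then $a_j$ is a critical point of $J_1(\cdot,s(a_{j-1};\mu);\mu)$ with negative definite Hessian.

**Lemma 3.3.** *For each $1\le m\le\infty$, some partial contamination with property (S) has an $m$-plan.*

**Proof.** Take $\mu$ and the $a_j$ from Lemma 3.1. If $m<\infty$, insert $m-1$ points on $[a_j,a_{j+1}]$ very close to $a_j$. The short steps are feasible because (6.1) implies $d'g>0$. The last step is feasible by openness.

Let $m=\infty$. For each $1\le j<N$, add a small atom that has zero residual at $a_j$ and is inactive near the other marked points. This preserves feasibility and (S). Among the scales $s_i=s(a_i)$, its mass affects only $s_j$, and does so injectively. Choosing the masses successively, we may thus assume

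$$\hat K(\xi_0s_{j-1}/s_j)\ne0,\qquad 1\le j<N.$$

We still call the measure $\mu$.

Choose an orthonormal basis $o_1,\dots,o_p$ with $o_i'(a_j-a_l)\ne0$ whenever $j\ne l$. Let $E_j$ be the union of the hyperplanes $\{o_i'(\theta-a_j)=0\}$. Choose $b_j$ in the open segment $(a_j,a_{j+1})$, so close to $a_j$ that:

- the segments $[a_j,b_j]$ are disjoint, and $[a_j,b_j]$ meets no $E_l$ with $l\ne j$;
- $g(\theta,s_j)'(b_j-a_j)>0$ on $[a_j,b_j]$;
- the step $b_j\to a_{j+1}$ is feasible at scale $s_j$.

Note that $b_j\notin E_j$.

For $1\le j<N$, take $h_j$ and $q^{(j)}$ from Lemma 3.2, with $(s,s')=(s_{j-1},s_j)$, $\Gamma>|g(a_j,s_{j-1})|$ and $\beta$ small. For each $i$, add the image of $\lambda^{-1}h_j(c)\,dc$ under $c\mapsto(c+\lambda o_i'a_j,\ \lambda o_i)$. Call the resulting measure $\mu_\lambda$.

The $j$th addition has mass $O(1/\lambda)$ and is inactive outside an $O(1/\lambda)$ neighborhood of $E_j$. Hence (S) holds for large $\lambda$. Its contribution to $g(\theta,s)$ is

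$$\sum_i\partial_vq^{(j)}(v_i,s)\,o_i,\qquad v_i=\lambda o_i'(\theta-a_j). \tag{6.7}$$

Put $a_0^\lambda=0$ and $a_N^\lambda=t$. We construct $a_j^\lambda\to a_j$ by induction, and (F1) then gives $s_j^\lambda:=s(a_j^\lambda;\mu_\lambda)\to s_j$. Near $a_j$, the critical point equations at scale $s$ are

$$o_i'\,g\Big(a_j+\lambda^{-1}\sum_lv_lo_l,\ s;\ \mu\Big)+\partial_vq^{(j)}(v_i,s)=0,\qquad 1\le i\le p.$$

At $1/\lambda=0$ and $s=s_{j-1}$, Lemma 3.2(ii) gives a solution with negative definite diagonal Jacobian in $v$. The implicit function theorem gives a nearby solution for large $\lambda$ and $s=s_{j-1}^\lambda$. This defines $a_j^\lambda$. The Hessian there is $\lambda$ times the Jacobian, so it is negative definite.

On $[a_j^\lambda,b_j]$, only the $j$th addition can be active. At scale $s_j^\lambda$, (6.7) has norm at most $\sqrt p\,\beta$ for large $\lambda$, by Lemma 3.2(i). If $\beta$ was chosen small enough, (F4) splits this segment into steps feasible at $s_j^\lambda$. All these additions are inactive at $b_j$, so $b_j\to a_{j+1}^\lambda$ is also feasible. ∎

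### Proof of Theorem 3.1

*Construction of $H$.* Take $\mu$ and its plan from Lemma 3.3. Let $\mu^\kappa$ be $\mu$ plus an auxiliary atom of mass $p\kappa$ at $(y,x)=(0,0)$. This atom changes the scales continuously in $\kappa$ and leaves the functions $g$ and $M$ unchanged.

For small $\kappa$, $\mu^\kappa$ has an $m$-plan with the same number of points, tending to the original plan as $\kappa\to0$. If $m<\infty$, the points need not move. If $m=\infty$, move $a_1,\dots,a_{N-1}$ successively by the implicit function theorem. We use this plan from now on, and put $s_j=s(a_j;\mu^\kappa)$.

Let $b\to b+d$ be one of its steps, at scale $s$. Put $v=g(b,s;\mu)-M(b,s;\mu)d$, so that $v'd>0$. The matrix

$$A=I-\frac{dd'}{d'd}+\frac{vv'}{v'd}$$

is the BFGS update of the identity. It is positive definite and satisfies $Ad=v$. For an orthonormal basis $(o_i)$, add to $\mu$ atoms of mass $\kappa$ at

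$$x_i=s\,(\kappa w(0))^{-1/2}A^{1/2}o_i,\qquad y_i=b'x_i,\qquad 1\le i\le p. \tag{6.8}$$

Their residuals vanish at $b$. At $(b,s)$ they therefore add $p\kappa$ to $J_0$, nothing to $g$, and exactly $A$ to $M$.

Choose the basis so that, at $\kappa=0$, no $A^{1/2}o_i$ is orthogonal to $b^*-b$ for any other point $b^*$ of the plan. For small $\kappa$, the atoms (6.8) are then inactive on fixed neighborhoods of all the other points. Make this addition for every step.

At $t$, add atoms of mass $\kappa$ with $x_i=\lambda o_i$ and $y_i=t'x_i$. Here $\lambda\ge1/\kappa$, and the basis is again chosen so that these atoms are inactive near the other points of the plan. Fix $\kappa$ small. Then (S) holds by (F3), because the atoms attached to 0 have $y=0$.

Finally, put all the unused mass at $(Y,0)$ with $Y>k_1\bar s$. This point is inactive everywhere. We obtain a distribution $H=(1-\varepsilon)H_0+\varepsilon Q$ with property (S).

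By construction, $s(a_j;H)=s_j$. Since $(M+A)d=g$, every step of the plan satisfies

$$\Phi_s(b)=b+d\quad\text{under }H. \tag{6.9}$$

If $m=\infty$ and $1\le j<N$, then $a_j$ remains a strict local maximum of $J_1(\cdot,s_{j-1};H)$. This is because the only new atoms active near $a_j$ have zero residual there.

*The iterates stay near $t$.* Let $D=\{|\theta-t|\le k_1\underline s/(2\lambda)\}$. For $\theta\in D$ and $s\in\Sigma$ we have $s^2M\ge w(k_1/2)\kappa\lambda^2I$, and

$$\Phi_s(\theta)-t=(s^2M)^{-1}\int w(r(\theta)/s)\,r(t)\,x\,dH.$$

The atoms attached to $t$ contribute nothing to the integral. For large $\lambda$, any point of positive weight has $|r(t)|\le k_1\bar s+|x|$, so the integral is bounded independently of $\lambda$. Hence $|\Phi_s(\theta)-t|=O(\lambda^{-2})$. Fix $\lambda$ so large that $D$ has radius below $\min(\eta,1)$ and

$$\Phi_s(D)\subset\operatorname{int}D\quad\text{for all }s\in\Sigma. \tag{6.10}$$

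*Proof of (ii).* Almost surely $H_n\to H$ weakly. Also $J_1$, $g$ and $M$ converge locally uniformly in $(\theta,s)$. This follows from the uniform strong law, since their integrands are continuous and locally dominated by a multiple of $1+|x|^2$. Thus $\Phi$ converges locally uniformly too.

Suppose $T_{j,n}\to a_j$, where $j<N$. By (F1), its scale tends to $s_j$. By (6.9), the finitely many IWLS iterates that correspond to the path from $a_j$ to $a_{j+1}$ converge to the points of that path. If $m<\infty$, this gives $T_{j+1,n}\to a_{j+1}$.

If $m=\infty$ and $j+1<N$, take an arbitrarily small ball about $a_{j+1}$ on whose boundary $J_1(\cdot,s_j;H)$ is smaller than at the center. For large $n$, the iterate corresponding to $a_{j+1}$ lies in the ball and has a larger sample objective than any boundary point. By (2.4), no later step of this stage crosses the boundary. So again $T_{j+1,n}\to a_{j+1}$.

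By induction, the last stage enters the interior of $D$ for large $n$. For large $n$, (6.10) also holds for $H_n$, and $s(\theta;H_n)\in\Sigma$ on $D$. All subsequent iterates therefore remain in $D$.

*Proof of (i).* The function $J_0(0,\cdot\,;H)$ is continuous on $\Sigma_0$, so it equals $1/2$ at $s(0;H)$. Given $\delta>0$, (S) provides $s'>s(0;H)$ with

$$\sup_{|\theta|\ge\delta}J_0(\theta,s';H)<\tfrac12.$$

The sets $\{|r(\theta)|\le v\}$ form a Vapnik–Chervonenkis class, and $K_0$ is a mixture of indicators. So the same inequality holds for $H_n$ for large $n$, almost surely. Then $s(\theta;H_n)\ge s'>s(0;H_n)$ for all $|\theta|\ge\delta$, which proves (i).

Taking $H_n\equiv H$ gives the assertions about functionals. ∎

### Proof of Theorem 3.2

By equivariance, let $\theta_0=0$ and let $\tilde x$ be symmetric about 0. Write $\theta=(\alpha,\beta)$, with $\alpha$ the intercept.

Carry out the preceding construction for $(y,\tilde x)$, in dimension $p-1\ge2$. Replace each added point by the two points $\pm(y,\tilde x)$, each with half its mass, and adjoin $x_1=1$. The $J_i$ are now even in $\alpha$. At $\alpha=0$, the first coordinate of $g$ vanishes and $M$ is block diagonal. The scale and the slope blocks are those of the model without intercept. Hence (6.9) holds along the plan, with $\alpha=0$. Three points remain to be checked.

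*Property (S).* Apply (F3) at each addition in the larger parameter space. Spread the unused mass uniformly over $Y\le|y|\le2Y$, $\tilde x=0$, with $Y$ large. It is then inactive near $\alpha=0$, and it contributes $O(1/Y)$ to $J_0$ uniformly in $\theta$ and $s\in\Sigma_0$. Thus (S) holds.

*Local maxima.* A symmetric unimodal law is a mixture of centered uniform laws and the point mass at 0. By (D) and the calculation in (F2), $u-\beta'\tilde x$ has an even density $f_\beta$ that is strictly decreasing on $[0,\infty)$. Integration by parts gives

$$\partial_\alpha^2J_1((0,\beta),s;H_0)=-\frac2s\int_0^\infty K_1'(v/s)\,df_\beta(v)<0.$$

This is bounded away from zero on $\Theta\times\Sigma$. Since $K_1''$ is bounded and the active added mass is as small as we please, the inequality persists for all the measures constructed. The Hessians at $\alpha=0$ are block diagonal, so the local maxima needed for $m=\infty$ remain strict.

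*An invariant neighborhood of $(0,t)$.* Use the coordinates $\alpha$ and $v_i=\lambda o_i'(\beta-t)$. Let $\mu'$ be $H$ without the atoms attached to $t$, and put $e=y-t'\tilde x$. As $\lambda\to\infty$, the IWLS image of $(\alpha,v)$ tends to the minimizer $(\alpha^+,v^+)$ of

$$\int w\Big(\frac{e-\alpha}s\Big)(e-\alpha^+)^2d\mu'+\frac\kappa2\sum_{i,\pm}w\Big(\frac{\alpha\pm v_i}s\Big)(\alpha^+\pm v_i^+)^2.$$

The convergence is uniform for $s\in\Sigma$ and $(\alpha,v)$ in a small cube about 0.

Let $\Psi_s(\alpha)$ minimize the first term alone. Then $\Psi_s(0)=0$ by symmetry. Also $\Psi_s'(0)=1+\partial_\alpha^2J_1/M_{11}$, computed for $\mu'$, and this lies in $[0,1)$ because $\partial_\alpha^2J_1<0$ and $-K_1''\le w$.

Minimizing the second term over $v^+$ gives $|v_i^+|\le|\alpha^+|$ and leaves a nonnegative multiple of $(\alpha^+)^2$. On a sufficiently small cube we therefore have, for some $q<1$,

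$$|v_i^+|\le|\alpha^+|\le|\Psi_s(\alpha)|\le q|\alpha|.$$

For large $\lambda$, this cube satisfies (6.10). The proofs of (i) and (ii) now apply unchanged. ∎

### Proofs for Sections 4 and 5

The following lemma is a quantitative form of the argument for Theorem 2.1 of Yohai (1985). From now on, constants depend only on $P,\varepsilon,k_0,k_1$.

**Lemma 4.1.** *Assume (A) and $\varepsilon<\varepsilon(P)$. There are $\zeta>0$ and $C$ such that, for every $H=(1-\varepsilon)P+\varepsilon Q$:*

*(i) $1+s(\theta)\le C(1+|\theta|)$;*

*(ii) if $H(|r(\theta)|\le v)\ge1/2-\zeta$, then $1+|\theta|\le C(1+v)$;*

*(iii) if $J_1(\theta,s)\ge1/2$, then $s^2M(\theta,s)\ge I/C$.*

**Proof.** We have $|r(\theta)|\le(1+|\theta|)|z|$, and $(1-\varepsilon)E_PK_0(|z|/C)\ge1/2$ for large $C$. This gives (i).

By compactness of the sphere, $\sup_{|e|=1}P(|e'x|\le\delta)\to c(P)$ as $\delta\downarrow0$. Since $(1-\varepsilon)(1-c(P))>1/2$, there are $\delta,Y,\zeta>0$ such that

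$$(1-\varepsilon)P(|y|\le Y,\ |e'x|>\delta)>\tfrac12+\zeta\quad\text{for all }|e|=1.$$

If $\delta|\theta|>Y+v$, it follows that $H(|r(\theta)|>v)>1/2+\zeta$, which proves (ii). If $J_1\ge1/2$, it follows that $\int K_1(r(\theta)/s)(e'x)^2dH\ge\zeta\delta^2$. Since $w\ge w(0)K_1$, this proves (iii). ∎

Suppose $s_j>0$. Since $K_1\ge K_0$, we have $J_1(\cdot,s_j)\ge1/2$ at $T_j$. The same then holds at $T_{j+1}$ and at all intermediate IWLS iterates. So all the rules are well defined and, after enlarging $C$,

$$1+s_j\le C(1+|T_j|),\qquad 1+\max(|T_j|,|T_{j+1}|)\le C(1+s_j). \tag{6.11}$$

These bounds also hold if $s_j=0$, because then $H(r(T_j)=0)\ge1/2$.

**Proof of Theorem 4.1.** The function $J^*(s)=\sup_\theta J_1(\theta,s)$ is nondecreasing, with values in $[0,1]$.

Suppose $1\le s_j<s_{j+1}$. Then $J_0(T_{j+1},s_j)<1/2$. Concavity of $\rho_0(\sqrt v)$ gives $\rho_1\ge(k_0/k_1)^2\rho_0$, and so

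$$(1-\varepsilon)E_P\,\rho_1(r(T_{j+1})/s_j)\ge(k_0/k_1)^2(\tfrac12-\varepsilon)=:2c_1.$$

By (6.11), $|r(T_{j+1})|\le2Cs_j|z|$. Choose $L>1$ with $E_P\rho_1(2C|z|/L)\le c_1$. Replacing $s_j$ by $Ls_j$ lowers the part of the loss at $T_{j+1}$ due to $P$ by at least $c_1$, and it cannot raise the part due to $Q$. Since $T_{j+1}$ is an absolute maximizer,

$$J^*(Ls_j)\ge J^*(s_j)+c_1. \tag{6.12}$$

Let $v\ge v_0=\max(s_0,2C^2)$, and suppose that some scale exceeds $v$. Take the first $j$ with $s_{j+1}>v$. By (6.11), $1\le v/(2C^2)\le s_j\le v$. Hence (6.12) gives

$$J^*(Lv)\ge J^*(v/(2C^2))+c_1.$$

For $v=v_0(2C^2L)^i$, $i=0,1,\dots$, these increments telescope, so at most $1/c_1$ of them can occur. Thus $\sup_js_j\le v_0(2C^2L)^{1/c_1}$, and (6.11) bounds the iterates. ∎

**Proof of Theorem 4.2.** Take $\theta_0=0$. The positive constants $C$ and $c_1$ may change from line to line.

Consider a stage with $a=|T_j|<b=|T_{j+1}|$ and $b$ large, and write $s=s_j$. By (6.11), $v/C\le s\le Cv$ for $a/4\le v\le b$. We shall prove that

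$$\log(b/a)\le C\int_a^bE_Q\,h(z,v)\,\frac{dv}v, \tag{6.13}$$

where $h\ge0$ is a fixed function with $\sup_z\int_0^\infty h(z,v)\,dv/v<\infty$.

Put $\ell(v)=(1-\varepsilon)E_{H_0}\rho_1(r(v)/s)$. By (F2), $\ell$ is even and increasing in $|v|$. Also $\ell(b)\le1/2$. We claim that, for $b$ large,

$$v\ell'(v)\ge c_1\quad\text{on }[a/4,b]. \tag{6.14}$$

Otherwise there are sequences with $v,s\to\infty$, $v/s\to\beta\in(0,\infty)$, $\ell(v)\le1/2$ and $v\ell'(v)\to0$. By dominated convergence,

$$(1-\varepsilon)E\rho_1(\beta x)\le\tfrac12,\qquad E[\beta x\,\rho_1'(\beta x)]=0.$$

The second relation forces $\rho_1(\beta x)=1$ almost surely on $\{x\ne0\}$. The first then contradicts $(1-\varepsilon)(1-c(H_0))>1/2$. This proves (6.14).

By reflection, we may assume $T_{j+1}=b$.

*Case 1: $T_j=a$.* The stage does not decrease $J_1$, so (6.14) gives

$$c_1\log(b/a)\le\varepsilon E_Q\int_a^b\partial_vK_1((y-vx)/s)\,dv.$$

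The derivative is at most $C|x|/v$. It is positive only if $|x|v<|y|<(|x|+C)v$. Hence (6.13) holds with

$$h_1(z,v)=|x|\,\mathbf 1\{|x|v<|y|<(|x|+C)v\},$$

and $\int_0^\infty h_1\,dv/v\le|x|\log(1+C/|x|)\le C$.

*Case 2: $T_j=-a$.* If some IWLS iterate $\theta$ of this stage has $|\theta|\le a/4$, then $\ell(b)-\ell(\theta)\ge c_1$ by (6.14). Otherwise some step has length at least $a/2$. By (2.4) and Lemma 4.1(iii), we then have $J_1(b,s)\ge J_1(-a,s)+c_1$, while $\ell(b)\ge\ell(-a)$. In either event there is a $\theta$ with $|\theta|\le b$ such that

$$E_Q[K_1(r(b)/s)-K_1(r(\theta)/s)]\ge c_1.$$

The integrand is at most 1, and it is nonpositive unless $|y-bx|<k_1s$. It is also at most $C|y|/s$, because $K_1$ is Lipschitz and $K_1(bx/s)\le K_1(\theta x/s)$. Therefore

$$Q(|y-bx|<k_1s,\ |y|\ge s/C)\ge c_1.$$

On this event, either $|y|\le2k_1s$ or $|y|/2\le|bx|\le3|y|/2$. For every $v\in[a,b]$, then, one of $|y|$ and $|y/x|$ lies in $[v/C,Cv]$. Let $h_2(z,v)$ be the indicator of this last condition. Then (6.13) holds with $h_2$, and $\int_0^\infty h_2\,dv/v\le4\log C$.

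Take $h=h_1+h_2$. Let $R_0\ge R$ be large, and suppose $|T_N|>R_0$ for some $N$. The intervals $[|T_j|,|T_{j+1}|]$ with $j<N$ and $|T_{j+1}|>\max(|T_j|,R_0)$ cover $[R_0,|T_N|]$. A minimal subcover contains each point at most twice. Summing (6.13) over it gives $\log(|T_N|/R_0)\le C$. ∎

**Proof of Theorem 5.1.** Let $H$ be the empirical distribution of the enlarged sample. For a nonempty set $I$ of observations, put

$$V_I=1+\inf_\theta\max_{i\in I}|r_i(\theta)|.$$

We need only consider stages with $s_j>0$. Under every rule, $T_{j+1}$ is a weighted least squares fit with weights $\bar w=w(r(\theta)/s_j)/w(0)$, for some $\theta$ with $J_1(\theta,s_j)\ge1/2$. Here $\theta$ is either the preceding IWLS iterate or the root $T_{j+1}$ itself. We have $0\le\bar w\le1$ and $\int\bar w\,dH\ge1/2$.

Let $I_j$ be the set of observations with positive weight. Then $V_{I_j}\le1+k_1s_j$. The least squares property gives $\int\bar w\,r(T_{j+1})^2dH\le V_{I_j}^2$, so by Markov's inequality

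$$H\big(|r(T_{j+1})|\le\zeta^{-1/2}V_{I_j}\big)\ge\tfrac12-\zeta.$$

By Lemma 4.1 there is a constant $C\ge1$ with

$$1+|T_{j+1}|\le CV_{I_j},\qquad V_{I_{j+1}}\le CV_{I_j}.$$

The sequence $V_{I_j}$ takes at most $2^{n+l}$ values, and each new maximum is at most $C$ times the previous one. Hence

$$\sup_jV_{I_j}\le C^{2^{n+l}}(1+k_1s_0).$$

Lemma 4.1(i) bounds $s_0$ in terms of $R$, and the theorem follows. ∎
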